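# Removing Unmeasured Confounders for Recommendation: The Exact Limits of Sparse Logs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recommender systems learn from logs in which hidden attributes of users and items drive both exposure and feedback. Sensitivity analysis guards against the resulting bias but leaves it in place, and it needs a strength parameter Γ that nobody knows. Latent factor methods remove the bias, but they need a growing number of observations per user. This work determines how much of the bias a sparse log can remove.

Consider $n$ users, $m\le n$ items, exposure rate $p$ and $d=mp$. Let the hidden attributes have any dimension and interact in any way within the bound Γ, and put $\rho=(\Gamma-1)/(\Gamma+1)$. We prove that the best worst-case error in estimating the ideal loss tends to exactly $\rho^K/(1+\rho^{2K})$. Here $K=1$ if $nmp^2$ is bounded. If $nmp^2\to\infty$, then $K$ is the integer with $nd^K\to\infty$ and $nd^{K+1}\to0$. The error can be driven to zero if and only if $nmp^2\to\infty$ and $nd^K\to\infty$ for every $K$. A constant number of ratings per user can therefore suffice, although the true propensities then cannot be estimated. A polynomial-time estimator, the *Co-exposure Deconfounder* (CD), attains all these limits. The same condition is necessary and sufficient for estimating Γ itself. With constant $d$ and $n/m\to\infty$, a model trained with CD matches an oracle that knows the confounding mechanism.

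**CCS CONCEPTS:** • Information systems → Recommender systems.

**KEYWORDS:** Recommendation, Unmeasured confounder, Sensitivity analysis, Phase transition

## 1 INTRODUCTION

A recommender model should be accurate on all user-item pairs, but feedback is recorded only for exposed pairs. Inverse propensity scoring (IPS) [22] closes this gap when measured features explain the exposure. It fails when something unmeasured, such as a user's budget, affects both what the user sees and what the user likes.

Two families of methods address this without randomized data.

- *Sensitivity*-based methods [9, 13, 16] assume that the true propensity lies within a factor Γ of the nominal one, and optimize against the worst case. Ding et al. [9] introduced this approach to recommendation with the Robust Deconfounder (RD) and its benchmarked version (BRD). They left open how to estimate Γ from data.
- *Latent factor* methods [1, 3, 6, 12, 17, 25] assume that the confounders are attributes of users and items. They recover these attributes, or the individual propensities or mean outcomes. Recovery needs a diverging number of observations per user.

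Most users rate few items, and then their true propensities cannot be recovered (*cf.* Section 3.1). This suggests that worst-case protection is the best that a sparse log allows.

We show that much more is possible. Unbiased learning needs weights that are right on average, and no single weight has to be accurate. If a user was exposed to $k$ further items that behave like item $i$, this gives a very noisy but nearly unbiased estimate of the $k$-th power of the true propensity of $i$. A combination of powers approximates the inverse, and the noise averages out across users. The log must be large enough both to reveal which items behave alike and to contain users with several exposures. We prove that these are the only two obstacles, and we compute the cost of each.

Our main contributions are as follows:

- We find the exact limit of deconfounding in each sparsity regime, with a polynomial-time estimator and a matching lower bound for all estimators (Theorem 4.2). No rank, smoothness or parametric assumption is made.
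- We learn an asymptotically optimal personalized recommender from a constant number of confounded ratings per user, without knowing Γ (Theorem 3.2).
- We characterize when Γ can be estimated, which answers the question of [9] for user and item confounders (Theorem 3.3). If confounders specific to a single pair also exist, they alone need a sensitivity parameter (Theorem 4.3).

## 2 PROBLEM FORMULATION

We use the potential outcome framework of [9]. There are $n$ users and $m$ items, with $m\le n$ and $n$ even. The components are:

- *Hidden variables*: $\xi_u$ for each user, $\eta_i$ for each item and $\zeta_{u,i}$ for each pair. They are independent and uniform on $[0,1]$, so each can encode attributes of any dimension.
- *Mechanism*: arbitrary measurable functions of $(\xi_u,\eta_i,\zeta_{u,i})$ that give the feature $x_{u,i}$, the potential outcome $r_{u,i}$ under exposure, and a ratio $W_{u,i}$.
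- *Nominal propensity*: $p_{u,i}=p\,\pi(x_{u,i})$, where $p$ and $\pi$ are known and $1\le\pi\le\bar\pi<\infty$.
- *Treatment*: given the hidden variables, the exposures $o_{u,i}\in\{0,1\}$ are independent, with *true propensity* $p_{u,i}W_{u,i}\le 1$.
- *Log*: all features and exposures, and the outcomes of the exposed pairs.

This is the Aldous–Hoover form of a dissociated exchangeable array [2]. For some $\Gamma>1$ we assume

$$1/\Gamma\le W_{u,i}\le\Gamma. \tag{1}$$

The odds-ratio bound of [9, 24] implies Eq. (1), and the two agree as $p\to0$.

A mechanism is **two-way** if $W_{u,i}$ depends only on $(\xi_u,\eta_i)$. This covers financial status, item popularity and any interaction between such attributes. The outcomes remain unrestricted.

Let $H_u=\{j:o_{u,j}=1\}$. A model $f$ predicts $r_{u,i}$ from $(u,i,x_{u,i})$ and a history, that is, a set $H\not\ni i$ of items together with the user's ratings of them. Its prediction error is $e_{u,i}(f,H)\in[0,1]$. A model is *static* if it ignores the history. The target is the ideal loss

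$$\mathcal L_{ideal}(f)=\frac1{nm}\sum_{u,i}e_{u,i}(f,H_u\setminus\{i\}). \tag{2}$$

Limits are taken along a sequence of $(n,m,p)$ with $m\to\infty$ and the mechanism fixed. Put $d=mp$ and $d_*=\min(d,1)$. We call the logs **rich** if

$$nmp^2\to\infty\quad\text{and}\quad nd^K\to\infty\ \text{ for every fixed }K. \tag{3}$$

For example, Eq. (3) holds if $d$ is any positive constant and $n/m\to\infty$.

The **residual confounding** $\mathcal R$ is the infimum of the numbers $R$ for which some sequence of estimators satisfies

$$\limsup\ \mathbb E\,|\hat{\mathcal L}(f)-\mathcal L_{ideal}(f)|\le R$$

for every two-way mechanism obeying Eq. (1), every $\pi$, and every static model and loss. Our first goal is to compute $\mathcal R$.

## 3 PROPOSED METHODS

We first explain why the existing approaches fall short on sparse logs. We then introduce CD, extend it to history-based models, and use it to estimate Γ.

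### 3.1 Motivation

For a static model, the IPS loss is $(nm)^{-1}\sum o_{u,i}e_{u,i}(f)/p_{u,i}$. Given a benchmark $f_0$, the BRD loss [9] is the maximum of $(nm)^{-1}\sum o_{u,i}\{e_{u,i}(f)-e_{u,i}(f_0)\}w_{u,i}$ over a box of weights containing $1/p_{u,i}$. BRD certifies an improvement when this loss is negative.

**Theorem 3.1.** *(a) If $f_0$ minimizes the IPS loss over a class, then the BRD loss is nonnegative on that class.*

*(b) If $d$ is bounded, there is a two-way mechanism under which every estimator $\hat W$ has $\liminf (nm)^{-1}\sum\mathbb E|\hat W_{u,i}-W_{u,i}|>0$.*

So BRD cannot certify a gain over a fully trained IPS model, and estimating the true propensities is not an option either.

### 3.2 Co-exposure Deconfounder Framework

Let $Z_{u,i}=o_{u,i}/p_{u,i}$. Its mean given the hidden variables is $W_{u,i}$.

**Item neighborhoods.** Split the users into two equal halves. For each half $U$, form the co-exposure matrix

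$$\hat G_{ij}=\frac2n\sum_{u\in U}Z_{u,i}Z_{u,j}\quad(i\ne j),\qquad \hat G_{ii}=0.$$

Given $L\ge1$, let $\hat A$ maximize $\langle\hat G,A\rangle$ over

$$\mathcal A_L=\{A\in\mathbb R^{m\times m}:\ A\succeq0,\ \ A\mathbf 1=\mathbf 1,\ \ 0\le A_{ij}\le L/m\}. \tag{4}$$

This is a variant of the semidefinite relaxation of $k$-means [19]. Row $i$ of $\hat A$ is a probability distribution over items that behave like $i$. In every formula for user $u$, the matrix $\hat A$ comes from the half that does not contain $u$.

**Polynomial weights.** Put $S^{(0)}_{u,i}=1$ and

$$S^{(k)}_{u,i}=\sum_{\substack{j_1,\dots,j_k:\\ i,j_1,\dots,j_k\text{ distinct}}}\ \prod_{l=1}^k\hat A_{ij_l}Z_{u,j_l}.$$

Take a polynomial $P(y)=\sum_{k<K}c_ky^k$ that approximates $1/y$, and write

$$\varepsilon(P)=\max_{1/\Gamma\le y\le\Gamma}|1-yP(y)|,\qquad \|P\|=1+\sum_k|c_k|.$$

For a static model, the CD estimator is

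$$\mathcal L_{CD}(f)=\frac12+\frac1{nm}\sum_{u,i}o_{u,i}\,\hat w_{u,i}\Big(e_{u,i}(f)-\frac12\Big),\qquad \hat w_{u,i}=\frac1{p_{u,i}}\sum_{k<K}c_kS^{(k)}_{u,i}. \tag{5}$$

The weights may be negative. They depend on neither the ratings nor the model.

**Algorithm 1: Co-exposure Deconfounder (CD)**

**Input:** the log, nominal propensities, $L$ and $P$.
**Output:** a deconfounded loss function.

1. Split the users into halves and compute $\hat G$ on each.
2. Solve the semidefinite program over Eq. (4) on each half.
3. For each exposed pair, compute $\hat w_{u,i}$ using the other half's solution.
4. Return the loss in Eq. (5).

Each $S^{(k)}_{u,i}$ is $k!$ times an elementary symmetric polynomial, so a weight takes $O(K|H_u|)$ operations. The algorithm runs in polynomial time.

**Tuning with known Γ.** Let $T_K$ be the Chebyshev polynomial of degree $K$, and define

$$\rho=\frac{\Gamma-1}{\Gamma+1},\qquad \varepsilon_K=\frac{2\rho^K}{1+\rho^{2K}},\qquad q_K(y)=\varepsilon_K\,T_K\Big(\frac{\Gamma+1/\Gamma-2y}{\Gamma-1/\Gamma}\Big). \tag{6}$$

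At $y=0$ the argument of $T_K$ is $(\rho+1/\rho)/2$, so $q_K(0)=1$. The *Chebyshev choice* $P(y)=(1-q_K(y))/y$ therefore has $\varepsilon(P)=\varepsilon_K$.

**Tuning without Γ.** Define

$$\sigma=\frac1m+\frac1{\sqrt{np\,d_*}},\qquad \tau(K,L,\Gamma)=\frac{K^2\Gamma^KL}{m}+L^K\sqrt{\frac{(2K\Gamma^2)^K}{n\,d_*^K}}.$$

Let $t$ be the largest integer $t\ge3$ with $\sigma+\tau(t^2,t,t)\le e^{-t^4}$, or $t=3$ if there is none. The *universal choice* is

$$K=t^2,\qquad L=t,\qquad P(y)=\frac{1-(1-y/t)^{t^2}}{y}. \tag{7}$$

It satisfies $\|P\|\le e^t$, and $\varepsilon(P)\le e^{-t/\Gamma}$ once $t\ge\Gamma$. Since $np\ge\sqrt{nmp^2}$, we have $\sigma\to0$ whenever $nmp^2\to\infty$. Hence $t\to\infty$ for rich logs.

### 3.3 Leave-out CD Framework

With few ratings per user, personalization has to work through the history. The exposures that form the weight must then be hidden from the model. We extend Eq. (5) to

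$$\mathcal L_{CD}(f)=\frac12+\frac1{nm}\sum_u\sum_{k<K}c_k\sum_{\substack{i,j_1,\dots,j_k\\ \text{distinct}}}Z_{u,i}\Big(\prod_{l=1}^k\hat A_{ij_l}Z_{u,j_l}\Big)\Big[e_{u,i}\big(f,H_u\setminus\{i,j_1,\dots,j_k\}\big)-\frac12\Big]. \tag{8}$$

Let $\mathcal L^*$ be the smallest expected average error over all pairs for an oracle that sees the log, the mechanism and all the hidden item attributes.

**Theorem 3.2 (oracle property).** *Suppose that there are no features, $\pi=1$, ratings take finitely many values, and the loss is continuous in a prediction from $[0,1]$. Let $d$ stay in a compact subset of $(0,\infty)$, and let $n/m\to\infty$. There are model classes and tuning parameters, depending on neither Γ nor the mechanism, such that the minimizer $\hat f$ of Eq. (8) satisfies*

$$\mathbb E\,\mathcal L_{ideal}(\hat f)\le\mathcal L^*+o(1)$$

*under every two-way mechanism.*

The no-harm property of [9] compares a model with one benchmark. Here $\hat f$ is asymptotically no worse than every benchmark that can be trained on the log.

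### 3.4 Estimating the Confounding Strength

For a two-way mechanism, let $w_-$ and $w_+$ be the essential infimum and supremum of $W$. The smallest valid sensitivity parameter is $\Gamma^*=\max(w_+,1/w_-)$. With the universal choice, define

$$\hat M_k=\frac1{nm}\sum_{u,i}Z_{u,i}S^{(k)}_{u,i},\qquad \hat N(B)=\Big|\sum_{k=0}^{2t}\binom{2t}{k}(-B)^{2t-k}\hat M_k\Big|^{1/(2t)},$$

and set $\hat w_+=\hat N(0)$ and $\hat w_-=\hat w_+-\hat N(\hat w_+)$. These estimates use no ratings.

**Theorem 3.3.** *If the logs are rich, then $\hat w_\pm\to w_\pm$ in probability under every two-way mechanism, so $\Gamma^*$ is consistently estimated. If they are not rich, no estimator of $\Gamma^*$ is consistent under all two-way mechanisms obeying Eq. (1).*

## 4 THEORETICAL ANALYSIS

We start with a finite-sample bound. Throughout, $C$ denotes an absolute constant. Let $\bar W(\xi,\eta)$ be the mean of $W$ over $\zeta$. For a finite measurable partition $\mathcal P$ of $[0,1]$, let $W^{\mathcal P}(\xi,\eta)$ be the average of $\bar W(\xi,\cdot)$ over the cell of $\eta$. Define

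$$a_L=\inf_{\mathcal P}\Big\{\|\bar W-W^{\mathcal P}\|_2^2+\Gamma^2\,\mathbb P\big(\text{the cell of }\eta_1\text{ holds fewer than }m/L\text{ items}\big)\Big\}.$$

The probability is at most $|\mathcal P|/L$, and the first term tends to zero along dyadic partitions. So for every mechanism, $a_L\to0$ as $L\to\infty$, uniformly in $m$.

**Theorem 4.1 (generalization bound of CD).** *Suppose that the mechanism is two-way and $\varepsilon(P)\le1$. For every finite class $\mathcal F$ of static models,*

$$\mathbb E\max_{f\in\mathcal F}|\mathcal L_{CD}(f)-\mathcal L_{ideal}(f)|\le\frac{\varepsilon(P)}2+\Gamma\sqrt{a_L+C\Gamma^2L\sigma}+C\|P\|\,\tau(K,L,\Gamma)\sqrt{\log(2|\mathcal F|)}. \tag{9}$$

*For history-based models, the same bound holds with the extra term $\|P\|K\Gamma^{K+1}\bar\pi p$.*

The bounds of [9] control the ideal loss from above by a worst-case loss. Eq. (9) is two-sided. Our main result shows that, with the Chebyshev choice, its leading term is the exact limit for all estimators.

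**Theorem 4.2 (exact limit of deconfounding).**

*(a) If $nmp\to\infty$ and $nmp^2$ is bounded, then $\mathcal R=\varepsilon_1/2$.*

*(b) If $nmp^2\to\infty$, $nd^K\to\infty$ and $nd^{K+1}\to0$, then $K\ge2$ and*

$$\mathcal R=\frac{\varepsilon_K}{2}=\frac{\rho^K}{1+\rho^{2K}}.$$

*(c) $\mathcal R=0$ if and only if the logs are rich.*

*CD attains $\mathcal R$ in each case, and in case (c) it does not use Γ. The lower bounds already hold for estimating the average of binary ratings, with no features and $\pi=1$.*

For $K=1$, CD is a rescaled IPS estimator. So while the log has only $O(\sqrt{nm})$ ratings, nothing improves on nominal weighting in the worst case. Beyond that size, the effective strength falls from $\rho$ to $\rho^K$, where $K$ is the largest number of exposures received by many users.

We next drop the two-way assumption. A mechanism has *pair-level strength* Λ if $W=W_1(\xi,\eta)V(\xi,\eta,\zeta)$ with $1/\Lambda\le V\le\Lambda$. We still require Eq. (1) for some Γ, which may be unknown and arbitrarily large.

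**Theorem 4.3 (only pair-level confounding remains).** *Let the logs be rich, and put $\epsilon=(\Lambda^2-1)/(\Lambda^2+1)$. Over mechanisms of pair-level strength Λ, the residual confounding is exactly $\epsilon/2$. It is attained by $\frac12+(1-\epsilon^2)(\mathcal L_{CD}-\frac12)$ with the universal choice.*

Finally, convergence at constant $d$ is slow, and this is unavoidable.

**Theorem 4.4 (minimax rate).** *Fix $J\ge1$ and $\beta\in(0,1/2)$. Let $d$ stay in a compact subset of $(0,\infty)$, and let $n^\beta\le m\le n^{1-\beta}$. Consider the two-way mechanisms in which $W$ depends on $\eta$ only through $\lceil J\eta\rceil$. The minimax absolute error for the ideal loss of a static model is*

$$\exp\Big\{-(1+o(1))\log(1/\rho)\,\frac{\log n}{\log\log n}\Big\}.$$

## 5 NUMERICAL ILLUSTRATION

We ran no experiments. We evaluate the formulas above to answer two questions:

- **RQ1:** How much confounding remains in each regime?
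- **RQ2:** How do standard datasets compare with the thresholds?

### 5.1 Size of the Residual (RQ1)

**Table 1: Residual confounding $\varepsilon_K/2$ for a loss in $[0,1]$.**

| Γ | $K=1$ (nominal weights) | $K=2$ | $K=3$ | $K=4$ | Rich logs |
|---|---|---|---|---|---|
| 1.5 | 0.192 | 0.040 | 0.008 | 0.002 | 0 |
| 2 | 0.300 | 0.110 | 0.037 | 0.012 | 0 |
| 3 | 0.400 | 0.235 | 0.123 | 0.062 | 0 |

The first transition can skip several columns. Take $m=n^{0.7}$, $p=n^{-s}$ and $\Gamma=2$. As $s$ falls below $0.85$, $K$ jumps from 1 to 6, and the residual drops from $0.3$ to $0.0014$. It is zero for $s\le0.7$.

### 5.2 Standard Datasets (RQ2)

We take the dataset sizes reported in [9] and let $p$ be the observed density. For Yahoo!R3, Coat and Product, $nmp^2$ is about 6,300, 560 and 22,800, and $d$ is about 20, 23 and 124. Both quantities are far above one. This indicates the relevant regime, but it is not a finite-sample guarantee.

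## 6 RELATED WORK

We review work on unmeasured confounders in recommendation, on latent factor adjustment, and on the techniques behind our proofs.

**Unmeasured Confounders in Recommendation.** RD and BRD [9] build on the marginal sensitivity model [24] and on confounding-robust policy improvement [13]. PUID [16] personalizes the sensitivity bounds. Another line corrects the bias with randomized ratings [15]. We use the biased log alone and determine when its bias can be removed.

**Latent Factor Adjustment.** The deconfounder [25] requires the confounder to be consistently recoverable from the treatments, a requirement examined in [7]. Saha et al. [21] obtain identification for a confounder with finitely many values. Low-rank structure is used in [1, 6, 17]. Closest in model are Hoshino and Yanagi [12] and Athey and Imbens [3], who study nonparametric two-way confounding. The latter assume smoothness and propensities bounded away from zero. We allow vanishing propensities, assume no smoothness, and give the necessary and sufficient sparsity condition.

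**Polynomial Debiasing.** Chebyshev approximation paired with moment matching is an established method, developed for support size estimation by Wu and Yang [26]. Lee and Weidner [14] use polynomial weights in the propensity for units that share an observed covariate. In panel models with a known likelihood, polynomial approximation gives rapidly decaying bias [4, 8]. Beyhum et al. [4] also show that average effects can be estimable when individual effects are not. Eq. (8) is in the spirit of Robbins' formula [20]. In our problem the comparable units are hidden, the likelihood is unknown, and the sparsity dictates the usable degree.

**Sparse Bipartite Graphs.** The scale $nmp^2\asymp1$ is known from community detection [10], and one-sided matrix completion recovers item structure from very short rows [5, 27]. Our use of Grothendieck's inequality follows [11], and our second-moment argument is of the type used in [18]. These works concern recovering or detecting structure. They do not determine the confounding bias that remains.

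## 7 CONCLUSION

We determined how much user and item confounding can be removed from a sparse recommendation log. The worst-case bias cannot be reduced below that of nominal weighting while $nmp^2$ is bounded. It then falls through explicit levels, and it vanishes exactly when the logs are rich. Rich logs also reveal Γ, and leave only pair-level confounding for sensitivity analysis.

Several limits remain. Exposures are assumed independent given the hidden variables, which excludes feedback loops. We did not compute $\mathcal R$ on the boundaries where $nd^K$ tends to a positive constant. The tuning is designed for proofs, and the learner of Theorem 3.2 searches a large finite class. Efficient training and empirical evaluation are natural next steps.

## A APPENDIX

### A.1 Auxiliary Lemmas

We write $\operatorname{avg}$ for the average over all pairs and TV for total variation distance. Let $\bar W_u=(\bar W(\xi_u,\eta_i))_{i\le m}$ and $Y_u=\hat A\bar W_u$. Each $Y_{u,i}$ is a convex combination of values of $\bar W$. Given $(\xi,\eta)$, the pairs $(\zeta_{u,i},o_{u,i})$ are independent, and $Z_{u,i}$ has mean $\bar W_{u,i}\le\Gamma$ and second moment at most $\Gamma/p$.

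**Lemma A.1 (maximal inequality).** *Let $(T_u(f))_{f\in\mathcal F}$, $u\le N$, be independent random vectors with $|T_u(f)|\le B_u$ and $\mathbb EB_u^2\le v^2$. Then*

$$\mathbb E\max_f\Big|\frac1N\sum_u\{T_u(f)-\mathbb ET_u(f)\}\Big|\le v\sqrt{8\log(2|\mathcal F|)/N}.$$

*Proof.* Apply symmetrization and Massart's lemma [23, Lemmas 26.2 and 26.8], followed by Jensen's inequality. □

**Lemma A.2 (Grothendieck's inequality).** *Let $\|M\|_{\infty\to1}=\max_{s,s'\in\{\pm1\}^m}s^\top Ms'$. If $A\succeq0$ has diagonal entries at most $a$, then $|\langle M,A\rangle|\le2a\|M\|_{\infty\to1}$.*

*Proof.* See [11]. □

**Lemma A.3 (co-exposure moments).** *For a set $T$ of items, let $X_{u,k}(T)$ be the sum of $\prod_lZ_{u,j_l}$ over ordered $k$-tuples of distinct items of $T$. Then*

$$\mathbb E[X_{u,k}(T)^2\mid\xi,\eta]\le\big(\Gamma^2|T|^2+k\Gamma|T|/p\big)^k.$$

*Proof.* Expand the square. The number of pairs of tuples sharing exactly $j$ items is at most $\binom kj^2j!\,|T|^{2k-j}\le\binom kjk^j|T|^{2k-j}$. Each such pair contributes at most $(\Gamma/p)^j\Gamma^{2k-2j}$. Sum over $j$ by the binomial theorem. □

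**Lemma A.4 (neighborhoods).** *For every mechanism, $\mathbb E\operatorname{avg}(Y_{u,i}-\bar W_{u,i})^2\le a_L+C\Gamma^2L\sigma$.*

*Proof.* Condition on $\eta$, so that the users are i.i.d. Let $G=\mathbb E[\bar W_u\bar W_u^\top\mid\eta]$, and let $G^\circ$ be $G$ with its diagonal set to zero. Then $\mathbb E[\hat G\mid\eta]=G^\circ$.

*Concentration.* Put $b=\min(m,\lfloor1/p\rfloor)$, so that $d_*/2\le bp\le1$. Split the items into at most $m/b$ blocks with sizes between $b$ and $2b$. For blocks $I,I'$ and signs $s,s'$,

$$\Big|\sum_{i\in I,\,j\in I',\,i\ne j}s_is'_jZ_{u,i}Z_{u,j}\Big|\le X_{u,2}(I\cup I').$$

By Lemma A.3, the right side has $L^2$ norm at most $16\Gamma^2b^2+8\Gamma b/p\le24\Gamma^2b/p$. There are at most $2^{4b}$ choices of signs. Lemma A.1 therefore bounds the expected $\infty\to1$ norm of the $I\times I'$ block of $\hat G-G^\circ$ by $C\Gamma^2(b/p)\sqrt{b/n}$. Summing over pairs of blocks gives

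$$\frac{\mathbb E\|\hat G-G^\circ\|_{\infty\to1}}{m^2}\le\frac{C\Gamma^2}{\sqrt{np\,d_*}}. \tag{10}$$

*A good feasible point.* Fix $\mathcal P$. Keep as groups the cells holding at least $m/L$ items. Add all other items to one of these groups, or form a single group if no cell is kept. The matrix $A^*$ that averages within groups lies in $\mathcal A_L$. It is the orthogonal projection onto vectors that are constant on groups.

Compare $A^*\bar W_u$ with the vector that takes, on each group, the value of $W^{\mathcal P}(\xi_u,\cdot)$ on its kept cell (or the value 1 if there is none). Each added item contributes squared error at most $\Gamma^2$. Hence $\mathbb E\langle G,I-A^*\rangle/m$ is at most the expression minimized in the definition of $a_L$.

*Comparison.* The eigenvalues of $\hat A$ lie in $[0,1]$, so $(I-\hat A)^2\preceq I-\hat A$. For a user $u$ in the other half,

$$\mathbb E\big[\|\bar W_u-Y_u\|^2\mid\eta,\hat A\big]=\langle G,(I-\hat A)^2\rangle\le\langle G,I-A^*\rangle+\langle G,A^*-\hat A\rangle.$$

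By optimality, $\langle\hat G,A^*-\hat A\rangle\le0$. The diagonal of $G$ contributes at most $\Gamma^2L$. So Lemma A.2 gives

$$\langle G,A^*-\hat A\rangle\le\Gamma^2L+\frac{4L}m\|\hat G-G^\circ\|_{\infty\to1}.$$

Divide by $m$, take expectations and use Eq. (10). Solving the program only to additive accuracy 1 adds $1/m$, which the bound absorbs. □

The next two lemmas concern binary ratings with no features and $\pi=1$.

**Lemma A.5 (moment matching).** *Consider two mechanisms in which each user draws $(\theta,a)\in[1/\Gamma,\Gamma]\times\{0,1\}$ and has $W_{u,i}=\theta$ and $r_{u,i}=a$ for all $i$. Suppose they agree on $\mathbb E[\theta^s1\{a=b\}]$ for $1\le s\le K$ and $b\in\{0,1\}$. Then their logs satisfy*

$$\mathrm{TV}\le2n\sum_{s>K}(2d\Gamma)^s/s!.$$

*Proof.* The probability that a user is exposed to exactly a given set of $k\ge1$ items, with rating $b$, is

$$\sum_{s=k}^m(-1)^{s-k}\binom{m-k}{s-k}p^s\,\mathbb E[\theta^s1\{a=b\}].$$

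The terms with $s\le K$ agree. Since $\sum_k\binom mk\binom{m-k}{s-k}\le2^s\binom ms$, the absolute differences over all nonempty outcomes sum to at most $2\sum_{s>K}\binom ms(2p\Gamma)^s$. The difference at the empty outcome is no larger, so this sum bounds the TV for one user. Add over the $n$ independent users. □

**Lemma A.6 (undetectable confounding).** *Let $\alpha=\Gamma^2/(1+\Gamma^2)$ and $\kappa=\Gamma/(1+\Gamma^2)$. Let $\mathbb Q$ be the law of the log when $W\equiv2\kappa$ and the ratings are independent fair coins. Suppose that $nmp^2$ is bounded. For every $\delta>0$ there are two-way mechanisms $M_\pm$ with $\Gamma^*=\Gamma$ and mean ratings $(1\pm\varepsilon_1)/2$, whose logs satisfy $\limsup\mathrm{TV}(\mathbb P_\pm,\mathbb Q)\le\delta$.*

*Proof.* Fix an integer $J$. Let $\eta_i$ encode a uniform category $c_i\in\{1,\dots,J\}$ and an independent uniform point $s_i\in\mathbb R/\mathbb Z$. Let $\xi_u$ encode independent uniform points $v_{u,1},\dots,v_{u,J}\in\mathbb R/\mathbb Z$. Put

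$$\chi_{u,i}=1\{v_{u,c_i}+s_i\in[0,\alpha)\},\qquad\Delta_{u,i}=\chi_{u,i}-\alpha.$$

Under $M_+$, set $(W,r)=(1/\Gamma,1)$ if $\chi=1$, and $(W,r)=(\Gamma,0)$ otherwise. The mean rating is $\alpha=(1+\varepsilon_1)/2$. The mechanism $M_-$ flips all ratings. As $\mathbb Q$ is invariant under flipping, it suffices to treat $M_+$.

*Second moment.* Under $\mathbb Q$ the entries are independent, and each shows 1, 0 or a blank with probabilities $\kappa p$, $\kappa p$ and $1-2\kappa p$. We have $\kappa=\alpha/\Gamma=(1-\alpha)\Gamma$. So the likelihood ratio of an entry $y$, given the hidden variables, is $1+\Delta_{u,i}h(y)$, where

$$h(1)=\frac1\alpha,\qquad h(0)=-\frac1{1-\alpha},\qquad h(\text{blank})=\frac{p(\Gamma-1/\Gamma)}{1-2\kappa p}.$$

Here $\mathbb E_{\mathbb Q}h=0$. Since $p\to0$, also $\gamma:=\mathbb E_{\mathbb Q}h^2=O(p)$, with a constant depending only on Γ.

Condition on the categories. The $J$ sub-logs are then independent, because they use disjoint hidden variables. Consider one with $m'$ items, and let $\Delta'$ be an independent copy of $\Delta$. The second moment of its likelihood ratio under $\mathbb Q$ is

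$$\mathbb E\prod_{u,i}(1+\gamma\Delta_{u,i}\Delta'_{u,i})=\sum_E\gamma^{|E|}\Big(\mathbb E\prod_{(u,i)\in E}\Delta_{u,i}\Big)^2, \tag{11}$$

where $E$ ranges over sets of user-item edges. If $E$ has a vertex of degree one, integrating that vertex's point gives zero. Otherwise the square is at most one.

*Counting edge sets.* Assume $e^2nm'\gamma^2\le1/2$. Fix $b\ge2$ items, and consider the sets $E$ that touch exactly these items and have no vertex of degree one. Each has $|E|\ge2b$. With $z=(nb)^{-1/2}\ge\gamma$, it follows that

$$\gamma^{|E|}\le(nb\gamma^2)^b\,z^{|E|}.$$

No user has degree one, and $bz=\sqrt{b/n}\le1$. Therefore

$$\sum_Ez^{|E|}\le\big((1+z)^b-bz\big)^n\le(1+b^2z^2)^n\le e^b.$$

There are at most $(em'/b)^b$ choices of the items. So Eq. (11) is at most

$$1+\sum_{b\ge2}(e^2nm'\gamma^2)^b\le1+2(e^2nm'\gamma^2)^2.$$

*Combining the categories.* With probability tending to one, every category has $m'\le2m/J$. Since $nm\gamma^2$ is bounded, the assumption above then holds for large $J$. The second moment for the whole log is at most $\exp\{8e^4(nm\gamma^2)^2/J\}$, which is below $1+\delta^2$ for large $J$. By Cauchy–Schwarz, the conditional TV is at most $\delta$. Averaging over the categories completes the proof. □

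### A.2 Theoretical Proof

**Proof of Theorem 3.1.** (a) The nominal weights lie in the box. So the BRD loss is at least the IPS loss of $f$ minus that of $f_0$, which is nonnegative.

(b) Let $\pi=1$, let the features and ratings be constant, and let $W_{u,i}=\theta_u$ be uniform on $\{1/\Gamma,\Gamma\}$. Other users carry no information about $\theta_u$. Under either value, user $u$ has no exposure with probability at least $(1-p\Gamma)^m$. Every estimator thus has expected error at least $\frac12(\Gamma-1/\Gamma)(1-p\Gamma)^m$, which is bounded away from zero. □

**Proof of Theorem 4.1.** For later use we allow any mechanism. Write $\tau=\tau(K,L,\Gamma)$ and $g=e-\frac12$, and define

$$\tilde g_{u,i}(f)=\mathbb E\Big[\frac{W_{u,i}}{\bar W_{u,i}}\,g_{u,i}(f,H_u\setminus\{i\})\,\Big|\,\xi,\eta\Big],\qquad\tilde{\mathcal L}(f)=\frac12+\operatorname{avg}\tilde g_{u,i}(f).$$

Note that $|\tilde g_{u,i}|\le\frac12$. We treat each half separately and condition on $\mathcal G$, which consists of $\xi$, $\eta$ and the other half's data. Then $\hat A$ is fixed, and the entries of the current half are independent.

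*Step 1: fluctuation.* Write Eq. (8) as $\frac12+\frac1n\sum_uT_u(f)$. Since $\hat A_{ij}\le L/m$,

$$|T_u(f)|\le\sum_{k<K}|c_k|\,L^km^{-(k+1)}X_{u,k+1}(\{1,\dots,m\}).$$

By Lemma A.3, the right side has conditional $L^2$ norm at most $\|P\|L^K(2K\Gamma^2/d_*)^{K/2}$. By Lemma A.1, replacing every $T_u(f)$ with its conditional mean costs at most $C\|P\|\tau\sqrt{\log(2|\mathcal F|)}$.

*Step 2: conditional mean.* Fix distinct $i,j_1,\dots,j_k$, and put $H'=H_u\setminus\{i,j_1,\dots,j_k\}$. The set $H'$ and its ratings are determined by the other entries of row $u$. Hence

$$\mathbb E\Big[Z_{u,i}\prod_lZ_{u,j_l}\;g_{u,i}(f,H')\,\Big|\,\mathcal G\Big]=\prod_l\bar W_{u,j_l}\cdot\mathbb E\big[W_{u,i}\,g_{u,i}(f,H')\mid\mathcal G\big].$$

For a static model, the last factor equals $\bar W_{u,i}\tilde g_{u,i}(f)$. In general, $H'\ne H_u\setminus\{i\}$ with probability at most $k\Gamma\bar\pi p$. Making the same substitution then changes the right side by at most $K\Gamma^{K+1}\bar\pi p$, which gives the extra term in the theorem.

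The weights $\prod_l\hat A_{ij_l}$ form a probability distribution on $k$-tuples. Under it, $i,j_1,\dots,j_k$ fail to be distinct with probability at most $K^2L/m$. Including these tuples changes the sum by at most $\Gamma^KK^2L/m\le\tau$, and turns it into $\tilde g_{u,i}\bar W_{u,i}Y_{u,i}^k$. So, up to a further error $\|P\|\tau$, the estimator becomes

$$\frac12+\operatorname{avg}\ \tilde g_{u,i}(f)\,\bar W_{u,i}P(Y_{u,i}).$$

*Step 3: approximation.* Since $Y_{u,i}\in[1/\Gamma,\Gamma]$ and $\varepsilon(P)\le1$, we have $|P(Y_{u,i})|\le2\Gamma$. Thus

$$|\bar W_{u,i}P(Y_{u,i})-1|\le\varepsilon(P)+2\Gamma|\bar W_{u,i}-Y_{u,i}|.$$

Together with $|\tilde g_{u,i}|\le\frac12$, Lemma A.4 and Cauchy–Schwarz, this proves Eq. (9) with $\tilde{\mathcal L}$ in place of $\mathcal L_{ideal}$, for every mechanism.

*Step 4: the target.* Put $\bar{\mathcal L}=\mathbb E[\mathcal L_{ideal}\mid\xi,\eta]$. Lemma A.1 gives

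$$\mathbb E\max_f|\mathcal L_{ideal}(f)-\bar{\mathcal L}(f)|\le\sqrt{8\log(2|\mathcal F|)/n},$$

which the last term of Eq. (9) absorbs. For a two-way mechanism $W=\bar W$, so $\tilde{\mathcal L}=\bar{\mathcal L}$. □

**Proof of Theorem 4.2.** *Upper bounds.* In (a), take $K=1$ and $P=2/(\Gamma+1/\Gamma)$. Given all hidden variables, Eq. (5) has bias at most $\varepsilon_1/2$ and variance at most $\Gamma/(nmp)\to0$.

In (b), $nd^2=m\cdot nmp^2\to\infty$, so $K\ge2$. Use the Chebyshev choice. For each fixed $L$, both $L\sigma$ and $\tau(K,L,\Gamma)$ tend to zero. This remains true when $L\to\infty$ slowly enough, at a rate that does not depend on the mechanism. Then $a_L\to0$, and Eq. (9) gives $\mathcal R\le\varepsilon_K/2$.

In (c), use the universal choice. Eventually $t\ge\Gamma$, and Eq. (9) for a single model is at most

$$e^{-t/\Gamma}+\Gamma\big(a_t+C\Gamma^2te^{-t^4}\big)^{1/2}+Ce^{t-t^4}\to0.$$

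*Lower bounds.* Take binary ratings, $f\equiv0$ and squared loss. Then $\mathcal L_{ideal}$ is the average rating, and its variance is at most $1/n+1/m\le2/m$. If two mechanisms have mean ratings that differ by $\varepsilon$, the triangle inequality gives, for every estimator,

$$\max_\pm\ \mathbb E_\pm|\hat{\mathcal L}-\mathcal L_{ideal}|\ge\frac\varepsilon2\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big)-\sqrt{2/m}. \tag{12}$$

If $nmp^2$ is bounded, Lemma A.6 and Eq. (12) give $\mathcal R\ge\varepsilon_1(1-2\delta)/2$ for every $\delta>0$. This proves (a).

Now suppose $nd^{K+1}\to0$. Let $1/\Gamma=\theta_0<\dots<\theta_K=\Gamma$ be the points where $q_K(\theta_j)=(-1)^j\varepsilon_K$. Define

$$\nu_j=\varepsilon_K\prod_{l\ne j}\frac{\theta_l}{\theta_l-\theta_j},$$

which has sign $(-1)^j$. By Lagrange interpolation, $\sum_j\nu_jq(\theta_j)=\varepsilon_Kq(0)$ for every polynomial $q$ of degree at most $K$. Taking $q=q_K$, $q=1$ and $q=y^s$ gives

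$$\sum_j|\nu_j|=1,\qquad\sum_j\nu_j=\varepsilon_K,\qquad\sum_j\nu_j\theta_j^s=0\quad(1\le s\le K). \tag{13}$$

Let each user have $W=\theta_j$ on all items with probability $|\nu_j|$. Under $M_+$, the user's ratings are 1 if $j$ is even and 0 if $j$ is odd. Under $M_-$ they are flipped. By Eq. (13), the mean ratings differ by $\varepsilon_K$, and Lemma A.5 applies. Since $d\to0$, it gives $\mathrm{TV}=O(nd^{K+1})\to0$. Eq. (12) then yields $\mathcal R\ge\varepsilon_K/2$, which proves (b).

Finally, suppose that the logs are not rich. Along a subsequence, either $nmp^2$ is bounded or some $nd^K$ is bounded. In the second case $d\to0$, so $nd^{K+1}\to0$. One of the two lower bounds applies along the subsequence, and $\mathcal R>0$. This proves (c). □

**Proof of Theorem 3.2.** *The class.* A model in $\mathcal F_J$ consists of a labeling $c$ of the items by $\{1,\dots,J\}$ and a lookup table. If the history has more than $J$ items, the model predicts 0. Otherwise it outputs a value in $\{0,1/J,\dots,1\}$ that depends only on $c(i)$ and on the counts $N_{c,a}$ of history items with label $c$ and rating $a$. Thus $\log|\mathcal F_J|\le m\log J+O_J(1)$.

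*Estimation.* Use Eq. (7) with $t=J$. For fixed $J$, the quantities $\sigma$, $p$ and $\tau(J^2,J,J)\sqrt{\log(2|\mathcal F_J|)}$ tend to zero, because $m\to\infty$ and $m/n\to0$. So we can let $J\to\infty$ slowly, independently of the mechanism, such that Theorem 4.1 gives

$$\mathbb E\max_{f\in\mathcal F_J}|\mathcal L_{CD}(f)-\mathcal L_{ideal}(f)|\to0.$$

It remains to show that $\mathbb E\min_{\mathcal F_J}\mathcal L_{ideal}\le\mathcal L^*+o(1)$.

*Approximation.* Let $R^\circ$ be the Bayes risk for predicting $r_{u,i}$ from $\eta$ and the rated history $H_u\setminus\{i\}$. Blanking entry $(u,i)$ changes the log with probability at most $\Gamma p$. Given $\eta$, the other users are independent of user $u$. Hence $\mathcal L^*\ge R^\circ-\Gamma p$.

Let $\mu_a(\xi,\eta)=\mathbb P(r=a\mid\xi,\eta)$ and $\lambda_a=W\mu_a$. Let $\mu_a^J$ and $\lambda_a^J$ be their averages in $\eta$ over $J$ equal intervals. Consider an auxiliary experiment in which, given $\xi_u$ and $\eta$, the target rating has law $\mu^J(\xi_u,\eta_i)$. Independently, each $j\ne i$ enters the history with rating $a$ with probability $p\lambda^J_a(\xi_u,\eta_j)$. Coupling entry by entry shows that the laws of ($\eta$, target, history) in the two experiments differ in TV by at most

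$$\beta_J=\sum_a\big(\|\mu_a-\mu_a^J\|_1+d\,\|\lambda_a-\lambda_a^J\|_1\big)\to0.$$

Label each item by the interval containing $\eta_i$. In the auxiliary experiment, the likelihood of the history, as a function of $\xi_u$, depends only on the label sizes, on $c(i)$ and on the counts $N_{c,a}$. So for each $\eta$, some Bayes rule is a function of $c(i)$ and the counts.

Rounding this rule to the grid costs $o(1)$ by uniform continuity of the loss. Predicting 0 on histories longer than $J$ costs at most $\Gamma d/J$ by Markov's inequality. The result is a model $f_\eta\in\mathcal F_J$ with $\mathbb E\mathcal L_{ideal}(f_\eta)\le R^\circ+2\beta_J+o(1)$, as required. □

**Proof of Theorem 3.3.** *Consistency.* Steps 1 and 2 of the proof of Theorem 4.1 also apply with $g\equiv1$ and $P=y^k$, for $k\le2t<K$. Once $t\ge\Gamma$, they show that

$$D=\sum_{k\le2t}\big|\hat M_k-\operatorname{avg}W_{u,i}Y_{u,i}^k\big|\quad\text{satisfies}\quad\mathbb ED\le Cte^{-t^4}.$$

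So $D^{1/(2t)}\to0$ in probability. Put $N(B)=\{\operatorname{avg}W_{u,i}(Y_{u,i}-B)^{2t}\}^{1/(2t)}$. Simultaneously for all $B$,

$$|\hat N(B)-N(B)|\le(1+|B|)\,D^{1/(2t)}.$$

Fix $B$, and let $s=\max(|w_+-B|,|w_--B|)$. Almost surely every $Y_{u,i}$ lies in $[w_-,w_+]$, so $N(B)\le\Gamma^{1/(2t)}s$.

If $s>0$, take $0<\delta<s/2$. The fraction of pairs with $|W_{u,i}-B|>s-\delta$ converges in probability to a positive constant, since its variance is at most $2/m$. By Lemma A.4, the fraction with $|Y_{u,i}-W_{u,i}|>\delta$ tends to zero. So for some $c>0$, we have $N(B)\ge c^{1/(2t)}(s-2\delta)$ with probability tending to one. Hence $N(B)\to s$ in probability.

Taking $B=0$ gives $\hat w_+\to w_+$. By Minkowski's inequality $N$ is Γ-Lipschitz, so $\hat N(\hat w_+)\to w_+-w_-$. Thus $\hat w_-\to w_-$.

*Impossibility.* Pass to a subsequence as in the proof of Theorem 4.2(c). If $nmp^2$ is bounded, Lemma A.6 gives a mechanism with $\Gamma^*=\Gamma$ whose log is eventually within TV distance $1/2$ of $\mathbb Q$. The mechanism of $\mathbb Q$ has $\Gamma^*=1/(2\kappa)<\Gamma$.

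If $nd^{K+1}\to0$, take equally spaced points $1=\theta_0<\dots<\theta_{K+1}=\Gamma$ and give $\theta_j$ the mass $2^{-K}\binom{K+1}j$. The even and the odd indices define two probability laws. Their first $K$ moments agree, because a $(K+1)$-th finite difference annihilates polynomials of degree at most $K$. Exactly one of the laws has $\Gamma^*=\Gamma$. With all ratings zero, Lemma A.5 gives $\mathrm{TV}\to0$.

In either case, no estimator is consistent under both mechanisms. □

**Proof of Theorem 4.3.** The proofs of Theorems 4.1 and 4.2(c) show that $\mathcal L_{CD}-\tilde{\mathcal L}\to0$ and $\mathcal L_{ideal}-\bar{\mathcal L}\to0$ in $L^1$.

Fix a pair and condition on $(\xi,\eta)$. Its contributions to $\bar{\mathcal L}$ and $\tilde{\mathcal L}$ are $\mu=\mathbb Ee$ and $\mu'=\mathbb E[Ve]/\mathbb EV$. The odds of $\mu'$ equal $\mathbb E[Ve]/\mathbb E[V(1-e)]$, which is within a factor $\Lambda^2$ of the odds of $\mu$. Hence

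$$\mu\le\phi(\mu'),\qquad\phi(y)=\frac{\Lambda^2y}{\Lambda^2y+1-y}.$$

The function $\phi$ is concave, with $\phi(\frac12)=\frac{1+\epsilon}2$ and $\phi'(\frac12)=1-\epsilon^2$. Bounding it by its tangent, and repeating the argument for $1-e$, gives

$$\big|\mu-\tfrac12-(1-\epsilon^2)(\mu'-\tfrac12)\big|\le\epsilon/2.$$

Averaging over pairs proves the upper bound.

For the lower bound, use the mechanisms of Lemma A.6 with Λ in place of Γ and $\chi_{u,i}=1\{\zeta_{u,i}<\alpha\}$. Both logs have law exactly $\mathbb Q$, and the mean ratings differ by $\epsilon$. Eq. (12) completes the proof. □

**Proof of Theorem 4.4.** Fix $\delta\in(0,1)$ and write $\ell=\log n/\log\log n$. Note that $\rho^K\le\varepsilon_K\le2\rho^K$.

For the upper bound, use the Chebyshev choice with $K=\lfloor(1-\delta)\ell\rfloor$ and $L=2J$. The partition into $J$ equal intervals and a Chernoff bound make $a_L$ exponentially small in $m$. Also $\sigma=O(n^{-\beta/2})$. The Chebyshev recurrence gives $\|P\|=e^{O(K)}=n^{o(1)}$, and $K^K\le n^{1-\delta}$. So Eq. (9) is at most $\rho^K+n^{-c}$ for some $c>0$, uniformly over the class.

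For the lower bound, use the mechanisms built from Eq. (13) with $K=\lceil(1+\delta)\ell\rceil$. They lie in the class, because $W$ does not depend on $\eta$. Since $(K+1)!\ge n^{1+\delta-o(1)}$, Lemma A.5 gives $\mathrm{TV}\to0$. By Eq. (12), the error is at least $(\frac12-o(1))\rho^K-\sqrt{2/m}$.

In both bounds $\rho^K=n^{-o(1)}$ dominates the other term. Letting $\delta\to0$ proves the theorem. □
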